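# Smoothness and a Critical Temperature for Exploratory Dividend Optimization with Hidden Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a richer insurer pays more in the entropy-regularized dividend problem with a bounded payout rate and hidden regimes, that is, whether the value function is concave in the surplus. Drifts and transition rates are positive, and some payout distribution is assumed to earn a positive regularized reward. For two regimes, with the bull regime discounted no more heavily than the bear regime, we find a sharp criterion. If some payout distribution with mean at most the bear drift earns a nonnegative reward, then the value function is strictly concave and infinitely differentiable up to the ruin boundary, although its Hamilton–Jacobi–Bellman (HJB) equation is everywhere degenerate. Otherwise concavity fails for some choice of the remaining parameters. For any number of regimes and a constant discount rate, smoothness and strict concavity hold at all sufficiently low temperatures. With three or more regimes the two-regime criterion is no longer sufficient: if the smallest drift is at most half the payout cap, then at each temperature concavity fails in a suitable environment.

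**Keywords:** Optimal dividend problem, Entropy regularization, Partial information, Degenerate HJB equation, Concavity

**AMS classification:** 93E20, 93E11, 35J70, 91G05

## 1. Introduction

Optimal dividend policies often take a simple form because the value function is concave in the surplus. Concavity yields the threshold policy of the Brownian model with a bounded rate [1]. With observed regimes and unrestricted payments, a regime-dependent barrier is optimal when all drifts are positive, and this can fail when one drift is negative [9]. Concavity is not automatic, since ruin defeats the usual argument of averaging two policies [13].

Under partial information even smoothness is problematic, because one Brownian motion drives both the surplus and the belief. For bounded rates, [11] and [14] characterized the value function as a viscosity solution, for an unknown constant drift and a hidden Markov drift respectively, and left its smoothness open. For unrestricted payments and a constant drift with two possible values of opposite signs, De Angelis [5] proved that $V\in C^1$ and that $V_{xx}$ and $V_{xp}$ are continuous.

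In the exploratory framework of [16], actions are randomized and their entropy is rewarded at a temperature $\lambda$. Classical solutions of the resulting HJB equations were obtained in [15] under uniform ellipticity. The same assumption underlies the classical solutions for controlled Wonham filters discussed in [4]. The one-regime exploratory dividend problem was studied in [3, 8], and [3] obtained a concave classical solution under restrictions on the parameters.

Gao, Lv and He [6] introduced the exploratory dividend problem with two hidden regimes. Their verification theorem presupposes a $C^2$ solution. Their candidate, a concave sum of two exponentials, comes from linearizing the Hamiltonian and projecting out the belief, so it does not establish existence or concavity. Concavity has a direct meaning in their model: the mean of the Gibbs payout distribution increases with the surplus exactly when $V_x$ decreases.

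In this paper we study when exploration preserves this shape. Let $\rho_\lambda(\mu)$ be the best regularized reward among payout distributions with mean at most $\mu$. Under the standing assumptions of Section 2 we prove the following.

- **Two regimes**, with $\mu_1>\mu_2$ and discount rates $\delta_1\le\delta_2$. If $\rho_\lambda(\mu_2)\ge0$, then $V$ is $C^\infty$ and $V_{xx}<0$. If $\rho_\lambda(\mu_2)<0$, concavity fails in some such environment.
- **Any number of regimes**, with constant discount. Each environment has a smooth, strictly concave value function at low temperature.
- **Three or more regimes.** If the smallest drift is at most half the payout cap, then for each $\lambda$ concavity fails in some environment with that smallest drift.

The smoothness proof uses neither ellipticity of the HJB equation, nor a bracket condition, nor a large discount rate. Concavity supplies the sign needed to bound derivatives of every order.

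Several ingredients are borrowed. Elliptic regularization is classical [12], and two-point maximum principles are a standard route to concavity [10]. The identity at the ruin boundary appears for a constant hidden drift in [5, (4.1)]. Inequality (A.2) below is an infinitesimal, dual form of the contraction property of the filter used in [2].

Section 2 formulates the problem. Section 3 states the smoothness and concavity results, Section 4 states the counterexamples, and Section 5 evaluates the criteria in examples. The proofs are in Appendix A.

## 2. Exploratory dividend problem with hidden regimes

### 2.1. Problem formulation

Let $I$ be a Markov chain on $\{1,\dots,N\}$ with generator $Q$, where $q_{ij}>0$ for $i\ne j$. Its initial law $p$ lies in the open simplex $\Delta$. The insurer observes only
$$R_t=\int_0^t\mu_{I_s}\,ds+\sigma W_t,$$
where $W$ is an independent Brownian motion. The drifts $\mu_i$, the discount rates $\delta_i$ and the volatility $\sigma$ are positive. We call $(\mu,\delta,Q,\sigma)$ the *environment*, and write $\mu_*=\min\mu_i$, $\mu^*=\max\mu_i$ and $\delta_*=\min\delta_i$.

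Put $\hat\mu(p)=\sum\mu_ip_i$ and $\hat\delta(p)=\sum\delta_ip_i$. The conditional law $p_t$ of $I_t$ stays in $\Delta$. With the innovation Brownian motion $\widehat W$, the Wonham equations are
$$dR_t=\hat\mu\,dt+\sigma\,d\widehat W_t,\qquad dp_{t,i}=\sum_jq_{ji}p_{t,j}\,dt+\sigma^{-1}p_{t,i}(\mu_i-\hat\mu)\,d\widehat W_t .$$

A policy is a process $\pi_t$ of probability densities on $[0,a]$, progressively measurable for the filtration of $R$. Its mean and its reward at temperature $\lambda>0$ are
$$b_t=\int_0^au\,\pi_t(u)\,du,\qquad r_t=b_t-\lambda\int_0^a\pi_t\ln\pi_t\,du .$$
The surplus is $X_t=x+R_t-\int_0^tb_s\,ds$, and $\tau$ is its hitting time of $0$. As in [6], we set $\Lambda_t=\int_0^t\hat\delta(p_s)\,ds$ and
$$J(x,p;\pi)=\mathbb E\int_0^\tau e^{-\Lambda_t}r_t\,dt\in[-\infty,\infty),\qquad V=\sup_\pi J .$$

Only feedback policies are admitted in [6]. Our upper bounds hold for all policies and our lower bounds come from feedback policies, so the results hold for either class.

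### 2.2. Exploratory HJB equation and Gibbs policies

For $w\in\mathbb R$ define
$$f(w)=f_\lambda(w)=\lambda\ln\int_0^ae^{u(1-w)/\lambda}du,\qquad G_w(u)=e^{(u(1-w)-f(w))/\lambda}.$$
The Gibbs density $G_w$ has mean $b(w)=-f'(w)\in(0,a)$ and reward $r(w)=f(w)+wb(w)$. Up to constant factors, the derivatives $f^{(k)}$, $k\ge1$, are cumulants of $G_w$. Hence they are bounded, and $f''>0$.

If a density $\pi$ has mean $b$ and reward $r$, Pinsker's inequality gives
$$f(w)+bw-r=\lambda\,\mathrm{KL}(\pi\,\|\,G_w)\ge \frac{2\lambda}{a^2}\,(b-b(w))^2 . \tag{2.1}$$
In particular, $f(0)$ is the largest possible reward. **We assume throughout that $f(0)>0$.** This means $a>\lambda\ln(1+1/\lambda)$, which holds for small $\lambda$, and for every $\lambda$ if $a\ge1$.

Let $\mathcal G$ be the generator of $(x+R_t,p_t)$. The exploratory HJB equation is
$$\mathcal Gv-\hat\delta v+f(v_x)=0,\qquad v(0,\cdot)=0. \tag{2.2}$$

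For $\mu>0$ define the *sustainable reward*
$$\rho_\lambda(\mu)=\min_{w\ge0}\{\mu w+f(w)\}.$$
The minimum exists because $f(w)\sim-\lambda\ln w$ as $w\to\infty$. At the minimizer, $b(w)\le\mu$ and $r(w)=\rho_\lambda(\mu)$. By (2.1), $\rho_\lambda(\mu)$ is therefore the largest reward of a density with mean at most $\mu$.

The function $\rho_\lambda$ is concave, hence continuous. Since $f(0)>0$,
$$\rho_\lambda(\mu)\ge0\ \text{ and }\ \mu'>\mu\quad\Longrightarrow\quad\rho_\lambda(\mu')>0. \tag{2.3}$$
A density with nonnegative reward keeps this property when $\lambda$ decreases. Thus the condition $\rho_\lambda(\mu)\ge0$ says that $\lambda$ does not exceed a *critical temperature*, which may be infinite and depends only on $\mu$ and $a$.

## 3. Smoothness and concavity of the value function

### 3.1. Main results

**Definition 3.1.** The problem is called *regular* if the following hold.

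1. $V\in C^\infty([0,\infty)\times\Delta)$, and $V$ solves (2.2).
2. $V$ and $V_x$ are bounded, and $V_x>0$ and $V_{xx}<0$ everywhere.
3. The feedback $\pi^*(\cdot\,|\,x,p)=G_{V_x(x,p)}$ has a unique strong closed-loop solution up to ruin. It is the unique optimal policy, up to null sets and actions after ruin.

**Theorem 3.1 (Two regimes).** *Let $N=2$, $\mu_1>\mu_2$ and $\delta_1\le\delta_2$. If $\rho_\lambda(\mu_2)\ge0$, the problem is regular. Moreover, writing $p=p_1$, the derivative $V_p$ is bounded and nonnegative.*

In this case $V$ satisfies all hypotheses of the verification theorem [6, Theorem 4.1].

**Theorem 3.2 (Low temperature).** *Fix $a$ and an environment with any number of regimes and $\delta_1=\dots=\delta_N$. There is $\lambda_0>0$ such that the problem is regular for $0<\lambda\le\lambda_0$.*

The proofs are in Appendices A.5 and A.6.

**Remark 3.1.** In a regular problem the optimal policy is a soft threshold policy. For $x'>x$, the ratio $\pi^*(u|x',p)/\pi^*(u|x,p)$ is strictly increasing in $u$, so the mean payout strictly increases with the surplus. The density is decreasing in $u$ for $x<x^*(p)$ and increasing for $x>x^*(p)$, where
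$$x^*(p)=\inf\{x\ge0:V_x(x,p)\le1\}<\infty .$$
By the implicit function theorem, $x^*$ is $C^\infty$ wherever it is positive.

**Remark 3.2.** Hörmander's bracket condition, invoked in the proof of [6, Lemma 5.1], does not hold for all smooth Gibbs policies. For $N=2$,
$$d\Big(X_t-\frac{\sigma^2}{\mu_1-\mu_2}\ln\frac{p_t}{1-p_t}\Big)=\big(k(p_t)-b_t\big)\,dt,$$
where
$$k(p)=\frac{\mu_1+\mu_2}2-\frac{\sigma^2}{\mu_1-\mu_2}\Big(\frac{q_{21}}p-\frac{q_{12}}{1-p}\Big).$$
The function $k$ takes every real value. Hence some smooth Gibbs policy has mean $k(p)$ on an interval of beliefs, and there the state moves along a curve.

### 3.2. Regularized equation and a boundary criterion

Replacing $X_t$ by $\sigma^{-2}X_{\sigma^2t}$ multiplies $Q$ and $\delta$ by $\sigma^2$, divides $V$ by $\sigma^2$, and leaves $\mu,a,\lambda$ unchanged. **We therefore take $\sigma=1$ in this subsection and in all proofs.**

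We use logarithmic coordinates for the unnormalized filter. For $y\in\mathbb R^N$ put
$$S=\sum_ie^{y_i},\qquad p_i=\frac{e^{y_i}}S,\qquad\omega=\sum_i\frac1{p_i},\qquad\beta_i=\sum_jq_{ji}e^{y_j-y_i}-\frac{\mu_i^2}2 .$$
Write $\partial_i=\partial/\partial y_i$ and $\Gamma=\partial_x+\sum\mu_i\partial_i$. For $\varepsilon\in[0,1]$ define
$$\mathcal A=\frac12\Gamma^2+\frac\varepsilon2\sum_i(\partial_i^2-\partial_i)+\sum_i\beta_i\partial_i-\hat\delta,\qquad\mathcal G^\varepsilon v=S^{-1}(\mathcal A+\hat\delta)(Sv).$$
Direct computation gives
$$\mathcal G^\varepsilon1=0,\quad\mathcal G^\varepsilon x=\hat\mu,\quad\mathcal G^\varepsilon p_i=\sum_jq_{ji}p_j,\quad\Gamma x=1,\quad\Gamma p_i=p_i(\mu_i-\hat\mu).$$
Hence $\mathcal G^0=\mathcal G$ on functions of $(x,p)$.

Call a function on $[0,\infty)\times\mathbb R^N$ *tame* if it has the form $S\,g(x,p)$, with $g$ smooth and $|g|\le C\omega^m$ for some $C$ and $m$.

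**Lemma 3.1.** *For $\varepsilon\in(0,1]$ there is a smooth function $v^\varepsilon(x,p)$ with $0\le v^\varepsilon\le f(0)/\delta_*$ such that $U=Sv^\varepsilon$ solves*
$$\mathcal AU+Sf(U_x/S)=0,\qquad U(0,\cdot)=0. \tag{3.1}$$
*All derivatives of $U$ are tame, with constants that may depend on $\varepsilon$.*

Write $w=U_x/S$ and $L=\mathcal A-b(w)\partial_x$. Subscripts $i,\ell$ on $U$ and $w$ denote derivatives in $y$.

**Lemma 3.2 (Maximum principle).** *Let $\phi=\max_s\phi_s$ for a finite family of tame functions. Let $K\ge0$ and let $m\ge0$ be an integer. Suppose that $L\phi_s\ge-KS\omega^m$ wherever $x>0$ and $\phi_s=\phi$.*

1. *If $\phi(0,\cdot)\le KS\omega^m$, then $\phi\le CKS\omega^m$.*
2. *If $\phi(0,\cdot)\le0$, then $\phi\le CKxS\omega^m$.*

*The constant $C$ depends only on $m$ and the environment.*

**Lemma 3.3.** *We have $0\le w\le Cf(0)$, where $C$ depends only on the environment. At $x=0$,*
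$$-\tfrac12v^\varepsilon_{xx}=S^{-1}\sum_i\mu_iU_{xi}+f(w). \tag{3.2}$$

The next proposition reduces regularity to the sign of (3.2). It also applies when $N=1$.

**Proposition 3.1 (Boundary criterion).** *Suppose that $\sup_{0<\varepsilon\le1}v^\varepsilon_{xx}(0,p)<0$ for every $p\in\Delta$. Then the problem is regular.*

These four statements are proved in Appendices A.1–A.4.

## 4. Loss of concavity

We say that $V$ has *increasing returns* if, for some $p\in\Delta$ and $0<x_1<x_2$,
$$V(x_1,p)/x_1<V(x_2,p)/x_2 .$$
Since $V(0,p)=0$, this excludes concavity. If $V(\cdot,p)$ is differentiable, it also means that the Gibbs formula prescribes a smaller mean payout at some higher surplus.

### 4.1. Two regimes

The condition of Theorem 3.1 is sharp; see Appendix A.7 for the proof.

**Theorem 4.1.** *Fix $a,\lambda,\sigma$ and $\mu_2>0$ with $\rho_\lambda(\mu_2)<0$. There are $\mu_1>\mu_2$, $q_{12}=q_{21}>0$ and $\delta_1=\delta_2>0$ for which $V$ has increasing returns.*

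Thus $V$ is concave in every two-regime environment with bear drift $\mu_2$ and $\delta_1\le\delta_2$ **if and only if** $\rho_\lambda(\mu_2)\ge0$. In the counterexample, a positive reward can be earned only by running the firm down. A larger firm is more likely to last until the bull regime, where its capital is worth more.

**Remark 4.1.** The formula $\sum_{i=1}^2g_i(p)(1-e^{-\kappa_ix})$ of [6, Theorem 4.2] has $g_i\ge0$ when $f(0)>0$, so it is concave. By Theorem 4.1 it is not the exact value function in general.

### 4.2. Three or more regimes

With a third regime, the sustainable reward no longer decides the question. Note that $b(0)>a/2$ at every temperature, because $G_0$ is increasing. The proof is in Appendix A.8.

**Theorem 4.2.** *Fix $a,\lambda,\sigma$, an integer $N\ge3$, and $\mu_*\in(0,b(0))$. There is an $N$-regime environment with volatility $\sigma$, smallest drift $\mu_*$ and constant discount rate for which $V$ has increasing returns.*

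The example rests on the fact that differential entropy can be negative. An insurer who is confident of a good regime accepts a large entropy penalty in order to survive near ruin. If the regime is in fact bad, survival then has negative value. A brief third regime with a very large drift, followed by the bad regime, raises the chance of such unwanted survival. It does so proportionally more at small surplus.

By Theorem 3.2, the environments in both counterexamples become regular when $\lambda$ is lowered enough. The loss of concavity is therefore an effect of exploration.

## 5. Explicit examples

The experiments in [6] use $\mu=(1.2,0.5)$ and $\delta=(0.1,0.3)$, and include the caps $a=1$ and $a=3$. The uniform density on $[0,1]$ has mean and reward $1/2$, so $\rho_\lambda(0.5)\ge1/2$. For both caps, this problem is therefore regular at every temperature, for every $\sigma$ and $Q$. On the other hand, $0.5<b(0)$. With the same cap and the same smallest drift, Theorem 4.2 gives a three-regime counterexample at every temperature.

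For small drifts the critical temperature is finite. A density on $[0,\infty)$ with mean $b$ has entropy at most $1+\ln b$. Comparing also with the uniform density on $[0,2\mu]$, we get for $\mu\le a/2$
$$\mu+\lambda\ln(2\mu)\le\rho_\lambda(\mu)\le\mu+\lambda(1+\ln\mu).$$
For $a=1$ and $\mu_2=0.05$, the critical temperature lies between $0.021$ and $0.026$.

We do not treat two regimes with $\mu_1>\mu_2$ and $\delta_1>\delta_2$. We also give no sharp criterion for $N\ge3$ when $\mu_*\ge b(0)$, and make no claim about smoothness when concavity fails.

## Appendix A. Proofs

### A.1. Proof of Lemma 3.1

Equation (3.1) reads $\mathcal G^\varepsilon v-\hat\delta v+f(v_x)=0$. In the variables $(x,y_1-y_N,\dots,y_{N-1}-y_N)$ it is posed on a half-space, and its principal part is constant and positive definite. The other coefficients and all their derivatives are $O(\omega)$. We use the interior and boundary $W^{2,q}$ and Schauder estimates and the Leray–Schauder theorem [7, Chapters 6, 9 and 11].

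Take smooth bounded domains that agree with the half-space on larger and larger balls. On each domain impose zero boundary data and replace $f$ by $tf$, with $t\in[0,1]$. Evaluating the equation at interior extrema gives $0\le v\le f(0)/\delta_*$. Since $|f(w)|\le f(0)+a|w|$, the $W^{2,q}$ estimate and interpolation give an a priori $C^{1,\alpha}$ bound. Hence a smooth solution exists for $t=1$. The local estimates yield a subsequence converging to a smooth solution on the closed half-space.

On a ball or half-ball of radius $1/\omega$, the function $\omega$ is comparable to its value at the centre. After rescaling to unit radius, the coefficients and their derivatives are bounded uniformly in the centre, and so is the linear growth of the nonlinearity. Repeated use of the local estimates, with the boundedness of $f^{(k)}$ for $k\ge1$, bounds each derivative of $v^\varepsilon$ by a constant times a power of $\omega$. ∎

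### A.2. Proof of Lemma 3.2

We first build weights. For $N\ge2$ let $q_*=\min_{i\ne j}q_{ij}$. Then $\mathcal G^\varepsilon p_i\ge q_*-Cp_i$ and $|\nabla_yp_i|\le2p_i$. For $m\ge1$ it follows that
$$\mathcal G^\varepsilon p_i^{-m}\le-mq_*p_i^{-m-1}+C_mp_i^{-m}\le C_m' . \tag{A.1}$$
For $N=1$ the left side is zero.

Put $\Psi_0=S$ and $\Psi_m=S(K_m+\sum_i p_i^{-m})$, with $K_m$ large. Then $\Psi_m$ is comparable to $S\omega^m$, and uniformly in $\varepsilon$,
$$\mathcal A\Psi_m\le-\tfrac12\delta_*\Psi_m,\qquad|\Gamma\Psi_m|\le C_m\Psi_m .$$
Since $b(w)\ge0$, for large $\gamma$ we have
$$L\big[(1-e^{-\gamma x})\Psi_m\big]\le(1-e^{-\gamma x})\mathcal A\Psi_m+e^{-\gamma x}\big(\gamma\,\Gamma\Psi_m-\tfrac12\gamma^2\Psi_m\big)\le-\tfrac12\delta_*\Psi_m .$$
Also, $\Theta_n=\Psi_n+(x+\mu^*/\delta_*)S$ satisfies $L\Theta_n<0$.

Take $B=CK\Psi_m$ in case 1 and $B=CK(1-e^{-\gamma x})\Psi_m$ in case 2. For large $C$ we have $LB\le-KS\omega^m$, and $\phi\le B$ at $x=0$.

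For large $n$, the ratio $(\phi-B)/\Theta_n$ is a function of $(x,p)$ that tends to $0$ as $x+\omega\to\infty$. If it is positive somewhere, it has a maximum $\theta>0$ at a point with $x>0$. Choose $s$ with $\phi_s=\phi$ at that point. Then $\phi_s-B-\theta\Theta_n$ attains its maximum $0$ there, so
$$0\ge L(\phi_s-B-\theta\Theta_n)\ge-\theta L\Theta_n>0 .$$
This contradiction shows that $\phi\le B$. ∎

### A.3. Proof of Lemma 3.3

By (3.1), $LU=-Sr(w)\ge-f(0)S$. Lemma 3.2(2) gives $0\le U\le Cf(0)xS$, so $0\le U_x\le Cf(0)S$ at $x=0$. Differentiating (3.1) in $x$ gives $LU_x=0$. The bounds on $w$ follow by applying Lemma 3.2 to $U_x$, and to $-U_x$ with $K=0$.

At $x=0$, the function $U$ and all its pure $y$-derivatives vanish. There (3.1) reduces to (3.2). ∎

### A.4. Proof of Proposition 3.1

**Step 1: $U_{xx}\le0$.** Suppose not. Then the ratio
$$\frac{U_x(x_2,y)-U_x(x_1,y)}{\Theta_1(x_2,y)},\qquad0\le x_1\le x_2,$$
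has a maximum $\theta>0$. It is attained because $w$ is bounded, and at the maximum $h=x_2-x_1>0$. Differentiating in $x_2$ gives $U_{xx}(x_2,y)=\theta S$.

The point $x_1$ minimizes $U_x(\cdot,y)$ on $[0,x_2]$. Since $U_{xx}(0,y)<0$, we have $x_1>0$, and hence $U_{xx}(x_1,y)=0$. The function
$$D(x,y)=U_x(x+h,y)-U_x(x,y)-\theta\,\Theta_1(x+h,y)$$
attains its maximum $0$ at the interior point $(x_1,y)$, so $\mathcal AD\le0$ there. But $\mathcal AU_x=b(w)U_{xx}$, which gives
$$\mathcal AD(x_1,y)=\theta\big(b(w)S-\mathcal A\Theta_1\big)(x_2,y)>0 .$$
This is a contradiction. Consequently
$$\kappa:=-f''(w)\,w_x\ge0 .$$

**Step 2: an inequality for the filter drift.** We have $\partial_\ell\beta_i\ge0$ for $\ell\ne i$, and $\sum_\ell\partial_\ell\beta_i=0$. Let $\Sigma\subset\mathbb R$ be finite and $z\in\mathbb R^N$. If each $s_i$ maximizes $sz_i$ over $s\in\Sigma$, then
$$\sum_{i,\ell}s_\ell(\partial_\ell\beta_i)z_i=\sum_{i\ne\ell}(\partial_\ell\beta_i)(s_\ell-s_i)z_i\le0 . \tag{A.2}$$

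**Step 3: bounds on all derivatives.** Call a quantity *controlled* if its absolute value is at most $CS\omega^m$, with $C$ and $m$ independent of $\varepsilon$. For $\mathbf i=(i_1,\dots,i_k)$ write $\partial_{\mathbf i}=\partial_{i_1}\cdots\partial_{i_k}$. We prove the following statement by induction.

> $(P_n)$: All derivatives of $U$ of order at most $n$ are controlled, and so is $\partial_x\partial_{\mathbf i}U(0,\cdot)$ for every $\mathbf i$ of length $n$.

Lemmas 3.1 and 3.3 give $(P_0)$. Assume $(P_{n-1})$. For $j+k=n$ put
$$z_{\mathbf i}=\partial_x^j\partial_{\mathbf i}U,\qquad \mathbf i\in\{1,\dots,N\}^k .$$

*Boundary values.* At $x=0$, $z_{\mathbf i}$ vanishes if $j=0$, and it is controlled by $(P_{n-1})$ if $j=1$. For $j\ge2$, apply $\partial_x^{j-2}\partial_{\mathbf i}$ to (3.1). This expresses $z_{\mathbf i}$ through derivatives of lower order and derivatives of order $n$ with fewer than $j$ differentiations in $x$. By increasing induction on $j$, all derivatives of order $n$ are controlled at $x=0$.

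*Interior values.* We now use decreasing induction on $j=n,\dots,0$. Suppose that the derivatives of order $n$ with more than $j$ differentiations in $x$ are controlled. Let
$$\mathcal N_{\mathbf i}=\partial_x^j\partial_{\mathbf i}[Sf(w)]-f'(w)\,\partial_xz_{\mathbf i}.$$
We claim that $\mathcal N_{\mathbf i}+\nu\kappa z_{\mathbf i}$ is controlled for some integer $\nu=\nu(n,j)\ge0$.

- For $n=1$, $\mathcal N_{\mathbf i}$ equals $0$ if $j=1$ and $e^{y_i}r(w)$ if $j=0$. Take $\nu=0$.
- For $n=2$ and $j=2,1,0$, it equals respectively
$$-\kappa U_{xx},\qquad-\kappa U_{xi}+\kappa p_iU_x,\qquad Sf''(w)w_iw_\ell+\mathbf 1_{\{i=\ell\}}e^{y_i}r(w).$$
Take $\nu=1,1,0$. The remainders involve only derivatives that are already controlled.
- For $n\ge3$, the terms of $\mathcal N_{\mathbf i}$ that contain a derivative of $U$ of order $n$ are
$$jf''(w)w_x\,z_{\mathbf i}+\sum_{l=1}^kf''(w)w_{i_l}\,\partial_x^{j+1}\partial_{\mathbf i\setminus i_l}U .$$
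The first is $-j\kappa z_{\mathbf i}$, and the sum is controlled. Take $\nu=j$.

The second-order coefficients of $\mathcal A$ are constant. Differentiating (3.1) therefore gives
$$Lz_{\mathbf i}=-\sum_{l=1}^k\sum_i(\partial_{i_l}\beta_i)\,z_{\mathbf i[l\to i]}+\nu\kappa z_{\mathbf i}+E_{\mathbf i}.$$
Here $E_{\mathbf i}$ is controlled, and $\mathbf i[l\to i]$ is $\mathbf i$ with its $l$-th entry replaced by $i$.

Let $\phi=\sum_{\mathbf i}|z_{\mathbf i}|$. It is the maximum of the tame functions $\phi_s=\sum s_{\mathbf i}z_{\mathbf i}$, where $s_{\mathbf i}=\pm1$. At a point where $\phi_s=\phi$, apply (A.2) in each slot $l$, with the other indices fixed. Since $\kappa\ge0$, this gives
$$L\phi_s\ge-\sum_{\mathbf i}|E_{\mathbf i}| .$$
By Lemma 3.2(1), $\phi$ is controlled. When $j=0$, $\phi$ vanishes at $x=0$, and Lemma 3.2(2) gives $\phi\le CxS\omega^m$. This controls $\partial_x\partial_{\mathbf i}U(0,\cdot)$ and proves $(P_n)$.

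**Step 4: limit and verification.** Along a sequence $\varepsilon\to0$, the functions $v^\varepsilon$ converge with all derivatives, locally uniformly on $[0,\infty)\times\Delta$. The limit $v$ solves (2.2). Both $v$ and $v_x$ are bounded and nonnegative, $v_{xx}\le0$, and $v_{xx}(0,\cdot)<0$.

For any policy, Itô's formula shows that
$$e^{-\Lambda_t}v(X_t,p_t)+\int_0^te^{-\Lambda_s}\big(f(v_x)+b_sv_x\big)\,ds,$$
stopped at $\tau$, is a local martingale. It is bounded, so (2.1) yields
$$v(x,p)-J(x,p;\pi)=\lambda\,\mathbb E\int_0^\tau e^{-\Lambda_t}\,\mathrm{KL}\big(\pi_t\,\|\,G_{v_x(X_t,p_t)}\big)\,dt. \tag{A.3}$$
Under the Gibbs feedback, $X-R$ solves, path by path, an ordinary differential equation whose right side is bounded and locally Lipschitz in the unknown. It has a unique solution up to ruin, and this solution is adapted. Thus $v=V$, and item 3 of Definition 3.1 follows from (A.3).

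Finally, differentiating (2.2) twice gives
$$\big(\mathcal G-b(v_x)\partial_x-\hat\delta-\kappa\big)v_{xx}=0,\qquad\kappa=-f''(v_x)v_{xx}.$$
Along the optimal path, $\exp(-\Lambda_t-\int_0^t\kappa\,ds)\,v_{xx}(X_t,p_t)$, stopped at $\tau$, is a nonpositive local martingale, hence a submartingale. At time $1$ it is strictly negative on $\{\tau\le1\}$, an event of positive probability. Therefore $v_{xx}(x,p)<0$. Since $v_x\ge0$, this also gives $v_x>0$. ∎

### A.5. Proof of Theorem 3.1

Write $p=p_1$, $d=\mu_1-\mu_2$ and $A(p)=(d^2+2\varepsilon)p^2(1-p)^2$. Then
$$\mathcal G^\varepsilon=\tfrac12\partial_x^2+d\,p(1-p)\partial_x\partial_p+\tfrac12A\partial_p^2+\hat\mu\,\partial_x+\big(q_{21}-(q_{12}+q_{21})p\big)\partial_p .$$
The function $z=v^\varepsilon_p$ vanishes at $x=0$, is $O(\omega^m)$ for some $m$, and satisfies
$$\widetilde Lz=-d\,w-(\delta_2-\delta_1)v^\varepsilon,$$
where
$$\widetilde L=\mathcal G^\varepsilon+\big(d(1-2p)-b(w)\big)\partial_x+\tfrac12A'\partial_p-(\hat\delta+q_{12}+q_{21}).$$
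By Lemmas 3.1 and 3.3, $-C\le\widetilde Lz\le0$, with $C$ independent of $\varepsilon$.

Since $|A'|\le Cp(1-p)$, the additional drift preserves (A.1). Hence, for large $K$, the function
$$\Theta=K+x+p^{-m-1}+(1-p)^{-m-1}$$
satisfies $\widetilde L\Theta<0$. As in Appendix A.2, neither $-z/\Theta$ nor $(z-C/\delta_*)/\Theta$ can have a positive maximum. Thus $0\le z\le C/\delta_*$.

In particular, $z_x(0,p)\ge0$. At $x=0$ the equation and (2.3) now give
$$-\tfrac12v^\varepsilon_{xx}=d\,p(1-p)z_x+\hat\mu(p)w+f(w)\ge\rho_\lambda(\hat\mu(p))>0 .$$
Proposition 3.1 applies, and the bounds on $z$ pass to $V_p$. ∎

### A.6. Proof of Theorem 3.2

For $\lambda\le1$ we have $f_\lambda(0)\le a+|\ln a|$. By Lemma 3.3, $0\le w\le\bar w$, with $\bar w$ independent of $\varepsilon$ and $\lambda$. The functions $f_\lambda$ are $a$-Lipschitz and converge pointwise to $a(1-w)_+$ as $\lambda\to0$. Hence
$$\eta_\lambda:=\max_{0\le w\le\bar w}|f_\lambda(w)-a(1-w)_+|\longrightarrow0 .$$
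Also $r(w)\ge f(w)\ge-\eta_\lambda$.

Since the discount rate is constant,
$$LU_\ell=-\sum_i(\partial_\ell\beta_i)U_i-e^{y_\ell}r(w).$$
Let $\phi=\sum_\ell(U_\ell)_-$ be the sum of the negative parts. It is the maximum of $\phi_s=\sum s_\ell U_\ell$ over $s\in\{0,-1\}^N$. By (A.2), $L\phi_s\ge-\eta_\lambda S$ wherever $\phi_s=\phi$. Lemma 3.2(2) gives $\phi\le C\eta_\lambda xS$. Therefore $\sum_\ell(U_{x\ell})_-\le C\eta_\lambda S$ at $x=0$.

The form $U=Sv^\varepsilon(x,p)$ implies $\sum_\ell U_{x\ell}=Sw$. So (3.2) gives
$$-\tfrac12v^\varepsilon_{xx}(0,p)\ge\mu_*w+f(w)-C\mu^*\eta_\lambda\ge\min(\mu_*,a)-(1+C\mu^*)\eta_\lambda .$$
This is positive for small $\lambda$, and Proposition 3.1 applies. ∎

### A.7. Proof of Theorem 4.1

Choose $\mu_1>\mu_2$ with $\rho_\lambda(\mu_1)<0$, and put $\mu_0=(\mu_1+\mu_2)/2$. For $i=0,1,2$, let $w_i$ be the smallest positive zero of the convex function $P_i(w)=\mu_iw+f(w)$. Then $w_2<w_0<w_1$.

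Fix $\tilde w\in(w_2,w_0)$. Since $P_2(w_1)<0$ and $P_0(w_1)<0$, convexity gives
$$\max_{[\tilde w,w_1]}P_2<0,\qquad P_0'(w_0)<0 .$$

*Upper bound at small surplus.* Let $q_{12}=q_{21}=q$, and set
$$h_1(x)=w_1x,\qquad h_2(x)=w_1x-(w_1-\tilde w)\frac{1-e^{-\sqrt q\,x}}{\sqrt q}.$$
Then $0\le h_2\le h_1$ and $\tilde w\le h_2'\le w_1$. For small $q$,
$$\tfrac12h_i''+P_i(h_i')+q(h_{3-i}-h_i)\le0,\qquad i=1,2 .$$
This is immediate for $i=1$. For $i=2$, the left side is at most $\frac32(w_1-\tilde w)\sqrt q+\max_{[\tilde w,w_1]}P_2$.

Apply Itô's formula to $e^{-\delta t}h_{I_t}(X_t)$ in the filtration of $(I,W)$, and use (2.1). For every constant discount rate $\delta>0$ we obtain
$$V(x,p)\le p_1h_1(x)+p_2h_2(x).$$
Since $h_2'(0)=\tilde w<w_0$, we can fix small $p_1,x_1>0$ and some $c<w_0$ such that $V(x_1,p)\le cx_1$ for all $\delta$.

*Lower bound at large surplus.* Use the constant policy $G_{w_0}$. Its mean $b$ exceeds $\mu_0$ because $P_0'(w_0)<0$. Its reward is $w_0(b-\mu_0)>0$.

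Almost surely $R_t/t\to\mu_0$, so $\tau/x\to1/(b-\mu_0)$ as $x\to\infty$. By Fatou's lemma, there is an initial surplus $x_2>x_1$ for which $w_0(b-\mu_0)\,\mathbb E\tau>cx_2$. Monotone convergence gives $V(x_2,p)>cx_2$ for small $\delta$. ∎

### A.8. Proof of Theorem 4.2

Set $\mu_2=\mu_*$.

**Step 1: a policy that is optimal in one regime and has negative value in another.** Take $\mu_1>a$ large and $\delta=f(0)e^{-3\mu_1}$. Let $F$ be the one-regime value function for the drift $\mu_1$. For $w\ge0$ we have $\mu_1w+f(w)\ge f(0)$. By (3.2) and Proposition 3.1, this problem is regular.

The function $w=F'$ decreases to $0$, and (2.2) forces $\delta F(\infty)=f(0)$. Hence $\int_0^\infty w=e^{3\mu_1}$ and
$$\tfrac12w'=-\mu_1w+\big(f(0)-f(w)\big)-\delta\int_x^\infty w .$$
Since $0\le f(0)-f(w)\le aw$, we first get $w'\le-2(\mu_1-a)w$. For large $\mu_1$ this implies $\delta\int_x^\infty w\le w(x)$, and then $w'\ge-2(\mu_1+1)w$. Therefore, as $\mu_1\to\infty$,
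$$w(1)\ge2(\mu_1-a)e^{\mu_1-2}\to\infty,\qquad w(2)\le2(\mu_1+1)e^{4a-\mu_1}\to0 .$$

The function $r$ is decreasing on $[0,\infty)$. It tends to $-\infty$, because $b(w)\to0$ and $r\le b+\lambda(1+\ln b)$. Thus $r(w(1))\to-\infty$. Also, for large $\mu_1$, we have $b(w(x))\ge\mu_2+\nu$ on $[2,\infty)$, where $\nu=(b(0)-\mu_2)/2$.

Let $H(x)$ be the payoff of the feedback $G_{w(X)}$ when the drift is the constant $\mu_2$. It has two bounded derivatives and solves
$$\tfrac12H''+\big(\mu_2-b(w)\big)H'+r(w)=\delta H,\qquad H(0)=0. \tag{A.4}$$
For this diffusion we need two estimates, with constants independent of large $\mu_1$.

- Let $g(0)=0$ and $g'=1/\nu+Ke^{-(2\mu_2+2)x}$. For large $K$ we have $\frac12g''+(\mu_2-b(w))g'\le-1$. Hence $\mathbb E_x\tau\le g(x)\le Cx$.
- Let $\zeta$ be the exit time from $(0,1)$. Itô's formula for $e^{-\delta t}X_t(1-X_t)$ gives $\mathbb E_x\int_0^\zeta e^{-\delta t}dt\ge c\,x(1-x)$.

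For $0<x<1$ it follows that
$$H(x)\le Cf(0)x+c\,r(w(1))\,x(1-x).$$
Fix $\mu_1$ so large that $H'(0)<0$. From now on, constants may depend on $\mu_1$ and $\delta$.

**Step 2: three regimes with a reducible generator.** Let regimes 1 and 2 be absorbing. Let regime 3 have drift $M>\max(1,\mu_1,2a)$ and jump to regime 2 at an exponential time $T$ of rate $M^2$. Take the prior $(1,0,\theta)/(1+\theta)$, with $0<\theta\le1$.

We regard policies as nonanticipating functionals of $R$. Let $\mathbb P_i$ and $J_i$ be the law and the payoff when $I_0=i$. Under $\mathbb P_1$, $T$ is an independent variable with the same exponential law. The value of this model is
$$V^0=\frac{1}{1+\theta}\sup_\pi\,(J_1+\theta J_3).$$

Fix any policy and start from $x_1=1/M$. Put $Y=X_{T\wedge\tau}$ and $e_t=|b_t-b(w(X_t))|\le a$. By (A.3) and (2.1),
$$J_1\le F(x_1)-c\,\mathbb E_1\int_{T\wedge\tau}^\tau e^{-\delta t}e_t^2\,dt .$$
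By (2.1) we also have $r_t-r(w)\le(b_t-b(w))w$. Itô's formula and (A.4), applied after time $T$, give
$$J_3\le\frac{f(0)}{M^2}+\mathbb E_3\big[e^{-\delta T}H(Y)\big]+C\,\mathbb E_3\int_{T\wedge\tau}^\tau e^{-\delta t}e_t\,dt .$$

Let $Z_t$ be the density of $\mathbb P_3$ with respect to $\mathbb P_1$ on $\sigma(T)\vee\sigma(R_s:s\le t)$. For $z\ge0$ we have $Cze_t-ce_t^2\le C'z\min(z,1)$. Taking $z=\theta Z_t$, we obtain
$$J_1+\theta J_3\le F(x_1)+\frac{f(0)}{M^2}+\theta\,\mathbb E_3\big[e^{-\delta T}H(Y)\big]+C\theta\,\mathbb E_3\int_{T\wedge\tau}^\tau e^{-\delta t}\min(\theta Z_t,1)\,dt. \tag{A.5}$$

We estimate the last two terms. Under $\mathbb P_3$ let
$$\xi=1+M^2T+M\sup_{t\le T}|W_t| .$$
The law of $\xi$ does not depend on $M$, and $\mathbb E\xi^2<\infty$. We have $0\le Y\le\xi/M$ and
$$\ln Z_T=(M-\mu_1)W_T+\tfrac12(M-\mu_1)^2T\le\xi .$$
On $\{\tau>T+t\}$ we have $R_{T+t}-R_T>-Y$, and therefore
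$$Z_{T+t}=Z_T\exp\Big(-(\mu_1-\mu_2)(R_{T+t}-R_T)+\tfrac12(\mu_1^2-\mu_2^2)t\Big)\le e^{C(\xi+t)} .$$

Given the history up to $T$, the probability of $\{\tau>T+t\}$ is at most the probability that a Brownian motion with drift $\mu_2$, started at $Y$, stays positive for time $t$. By the explicit first-passage law, this is at most $CY(1+t^{-1/2})$. So the last term of (A.5) is at most $C\theta\chi(\theta)/M$, where
$$\chi(\theta)=\int_0^\infty e^{-\delta t}(1+t^{-1/2})\,\mathbb E\big[\xi\min(\theta e^{C(\xi+t)},1)\big]\,dt .$$
The function $\chi$ depends neither on $M$ nor on the policy, and $\chi(\theta)\to0$ as $\theta\to0$.

Let $\tau'$ be the hitting time of $-1/M$ by $W$. Before $T$ the surplus has drift at least $M/2$, so $T\wedge\tau\ge T\wedge\tau'$. Hence
$$\mathbb E_3Y\ge\frac1M+\frac M2\,\mathbb E[T\wedge\tau']=\frac1M\Big(1+\frac{1-e^{-\sqrt2}}2\Big)\ge\frac4{3M}.$$
By Taylor's formula, $\mathbb E_3[e^{-\delta T}H(Y)]\le H'(0)\,\mathbb E_3Y+C/M^2$. Since $H'(0)<0$ and $F$ is concave, (A.5) yields
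$$(1+\theta)\frac{V^0(x_1)}{x_1}\le F'(0)+\tfrac43\theta H'(0)+C\theta\chi(\theta)+\frac CM .$$
Fix $\theta$ so small that, for all large $M$, the right side is less than
$$c_0:=F'(0)+\tfrac54\theta H'(0).$$

Since $F'(0)+\theta H'(0)>c_0$, we can fix $x_2>0$ with $F(x_2)+\theta H(x_2)>c_0x_2$. From $x_2$, use the feedback $G_{w(X)}$, whose reward is bounded. It has $J_1=F(x_2)$, and $J_3\to H(x_2)$ as $M\to\infty$. For large $M$ we thus have $x_1<x_2$, and the payoff $J^0(x_2)$ of this feedback under the prior satisfies
$$\frac{V^0(x_1)}{x_1}<\frac{c_0}{1+\theta}<\frac{J^0(x_2)}{x_2}. \tag{A.6}$$

**Step 3: positive transition rates.** Add regimes $4,\dots,N$ with arbitrary drifts above $\mu_2$. Resample the regime uniformly from $\{1,\dots,N\}$ at time $0$ with probability $\eta$, and at the jumps of an independent Poisson process of rate $\eta$. Now every transition rate is positive and the prior lies in $\Delta$. Denote the new value by $V^\eta$.

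The two models can be coupled until the first resampling time $T_\eta$, and $\mathbb Ee^{-\delta T_\eta}=O(\eta)$. The feedback in (A.6) has bounded reward, so
$$V^\eta(x_2)\ge J^0(x_2)-O(\eta).$$

Since rewards are at most $f(0)$, the new payoff of any policy from $x_1$ is at most
$$(1-\eta)\,\mathbb E\int_0^\tau e^{-(\delta+\eta)t}r_t\,dt+O(\eta),$$
where the expectation is taken in the model of Step 2. This expectation is an average over $u$, with density $\eta e^{-\eta u}$, of the quantities $\mathbb E\int_0^{u\wedge\tau}e^{-\delta t}r_t\,dt$. Each of them is at most $V^0(x_1)$, because the policy can be continued after time $u$ by $G_0$, whose reward is positive. As $V^0\ge0$, we conclude that
$$V^\eta(x_1)\le V^0(x_1)+O(\eta).$$
By (A.6), $V^\eta$ has increasing returns for small $\eta$. ∎
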